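# A Short Proof of Early-Stopped Recovery for Fine-Tuned Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Declèves, Boursier and Flammarion (2026) proved that the limiting fine-tuning path of a diagonal linear network, stopped by a gradient test, recovers a sparse target from noisy data without creating new false positives. We give a short, self-contained proof of their theorem, with the same stopping rule, sample size and error bound. The proof rests on one leave-one-out correlation. It determines the sign of a fitted coefficient, the speed at which a missing coordinate approaches activation, and the outcome of the stopping test, so one estimate controls all three. Two lemmas replace the thirteen intermediate results of the original argument. The proof also gives explicit constants and a bound on the recovery time.

## 1 Introduction

A pretrained model can lower the cost of a new task by indicating which features matter. Declèves, Boursier and Flammarion (2026), cited below as DBF, quantify this effect for sparse regression with two-layer diagonal linear networks. Their main theorem concerns noisy data and the saddle-to-saddle path, which describes gradient flow when the imbalance between the layers vanishes. If this path is stopped by a suitable gradient test, only the true coordinates that pretraining missed, or supplied with the wrong sign, cost a factor $\log d$ in the sample size.

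The original proof establishes three properties separately: wrong signs are removed, learned coordinates stay active, and missing coordinates arrive before null ones. A further uniform analysis then calibrates the test. This suggests a question: *do these four facts have a common cause?*

We show that they do. Take a least-squares fit and a coordinate $i$, project the other fitted columns out of the response, and correlate the result with column $i$. If $i$ belongs to the fit, this number has the sign of its coefficient. Otherwise it is the negative gradient in direction $i$, which both drives the path and is examined by the test. Its deviation from the signal term is an inner product between column $i$ and a vector independent of that column. After bounding this inner product, we only need a short deterministic argument.

### 1.1 Related work

**Recovery from a pretrained initialization.** The theorem and the stopping rule are due to DBF, and theirs is the only earlier proof we know. We retain three of their ideas: a union bound over possible supports, the relaxation of sign constraints on true coordinates, and a comparison of dual speeds. For inactive coordinates, our identity (6) is also the decomposition used in their Appendix B. Our contribution is to treat active coordinates, inactive coordinates and the test by the same estimate. Section 3.3 lists the steps that this removes.

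**Saddle-to-saddle and inverse scale space dynamics.** Pesme and Flammarion (2023) derive the path from gradient flow with vanishing initialization. For noiseless data satisfying a restricted isometry and a gap condition, they show that coordinate $i$ enters near time $1/|\beta_i^\star|$. The same recursion is the adaptive inverse scale space method of Burger et al. (2013). Our termination argument, by strict decrease of the loss, follows these works. Osher et al. (2016) prove sign consistency and study stopping rules for zero initialization under an irrepresentable condition.

**Least squares and support recovery.** Identity (6) is a form of the partial regression formula of Frisch and Waugh (1933) and Lovell (1963). Solving an auxiliary problem and checking signs afterwards is familiar from the primal-dual witness method (Wainwright, 2009). For orthogonal matching pursuit, Tropp and Gilbert (2007) use the independence of null columns from restricted residuals, and Joseph (2013) analyzes a stopping rule based on normalized residual correlations.

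## 2 The model and the fine-tuning path

### 2.1 Sparse regression and pretrained predictor

The observations are
$$
y=X\beta^\star+\frac{\sigma}{\sqrt n}\,\varepsilon ,
$$
where $\sigma\ge0$, and the columns $X_1,\dots,X_d\sim\mathcal N(0,I_n/n)$ and the noise $\varepsilon\sim\mathcal N(0,I_n)$ are independent. The loss is $\mathcal L(\beta)=\frac12\|y-X\beta\|^2$, and all norms are Euclidean. Let $S^\star=\operatorname{supp}(\beta^\star)$ and $\rho_i=\operatorname{sign}(\beta_i^\star)$.

The pretrained predictor $\beta^0$ is deterministic and has support $S_{\rm init}$. Define
$$
G_0=\{i\in S^\star:\operatorname{sign}(\beta_i^0)=\rho_i\},\qquad
R_0=S^\star\setminus G_0,\qquad
F_0=S_{\rm init}\setminus S^\star .
$$
These are the correctly inherited coordinates, those still to be learned, and the inherited false positives. Put $s=|S^\star|$, $m=|R_0|$ and $f_0=|F_0|$. Finally, let $U=S^\star\cup F_0$, and let $Z=[d]\setminus U$ be the set of new null coordinates.

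### 2.2 Saddle-to-saddle dynamics

For $q\in[-1,1]^d$, let
$$
\mathcal F(q)=\{\beta:\ \beta_i=0\text{ if }|q_i|<1,\quad q_i\beta_i\ge0\text{ if }|q_i|=1\}.
$$
The path of DBF (Algorithm 1) starts from $\tau_0=0$ and $q^{(0)}=\operatorname{sign}(\beta^0)$, with $\operatorname{sign}(0)=0$. Step $k$ computes
$$
\beta^{(k)}\in\operatorname*{argmin}_{\mathcal F(q^{(k)})}\mathcal L,\qquad
J_k=\operatorname{supp}(\beta^{(k)}),\qquad
r^{(k)}=y-X\beta^{(k)},\qquad
g^{(k)}=X^\top r^{(k)} .
$$
If $g^{(k)}=0$, the path stays at $\beta^{(k)}$ forever. Otherwise the dual variable moves to
$$
q^{(k+1)}=q^{(k)}+(\tau_{k+1}-\tau_k)\,g^{(k)}, \tag{1}
$$
where $\tau_{k+1}$ is the first time at which a coordinate $j$ with $g_j^{(k)}\ne0$ reaches the value $\operatorname{sign}(g_j^{(k)})$. Every coordinate that does so at time $\tau_{k+1}$ is *proposed* at step $k$.

Optimality of $\beta^{(k)}$ gives $g^{(k)}_j=0$ on $J_k$, and $q_j^{(k)}g_j^{(k)}\le0$ whenever $|q_j^{(k)}|=1$. Hence $\tau_{k+1}>\tau_k$ and $q^{(k+1)}\in[-1,1]^d$. We write $\beta^\circ(\tau)=\beta^{(k)}$ for $\tau\in[\tau_k,\tau_{k+1})$.

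### 2.3 Stopping rules

The *ideal* stopping time $\tau_{\rm oracle}$ is the first $\tau_k$ with $S^\star\subseteq J_k$.

The *null-gradient* rule has parameters $\delta\in(0,1)$ and $M\ge1$. Set
$$
\theta(N)=\sqrt{\frac2n\log\frac{6NM}{\delta}},\qquad
N_k=\bigl|[d]\setminus(S_{\rm init}\cup J_k)\bigr| .
$$
A coordinate $j$ proposed at step $k$ is *rejected* if
$$
j\notin S_{\rm init}\qquad\text{and}\qquad |g_j^{(k)}|\le\theta(N_k)\,\|r^{(k)}\| . \tag{2}
$$
Let $K$ be the first step at which the gradient vanishes or a proposal is rejected, and let $\tau_{\rm stop}=\tau_K$. For $M=2^m3^{f_0}$, the threshold in (2) is exactly $G_{\rm null}$ from Appendix D of DBF, at the level $\eta=\delta/3$ used in their proof.

## 3 Statistical guarantees

### 3.1 Recovery in the balanced regime

**Assumption 1 (Balanced low-noise regime).** For some $a>0$ and $L\ge1$, we have $a\le|\beta_i^\star|\le La$ on $S^\star$ and $\sigma\le La\sqrt m$.

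The following statement contains both noisy recovery theorems of DBF (Sections 4.2 and 4.3), together with their variant for unknown $m+f_0$.

**Theorem 1 (Early-stopped recovery; DBF).** *Suppose that Assumption 1 holds, and take $M=2^m3^{f_0}$. There is a constant $C_L$, depending only on $L$, with the following property. If*
$$
n\ge C_L\Bigl(s+f_0+m^2+mf_0+m\log\frac d\delta\Bigr),
$$
*then with probability at least $1-\delta$ we have $\tau_{\rm oracle}\le\tau_{\rm stop}<\infty$, and both $\tau=\tau_{\rm oracle}$ and $\tau=\tau_{\rm stop}$ satisfy*
$$
S^\star\subseteq\operatorname{supp}(\beta^\circ(\tau))\subseteq S^\star\cup F_0,\qquad
\|\beta^\circ(\tau)-\beta^\star\|\le4\sigma\sqrt{\frac{s+f_0+\log(2/\delta)}{n}} . \tag{3}
$$
*For any $B\ge m+f_0$, the same holds with $M=3^B$ and with $mB$ in place of $m^2+mf_0$.*

### 3.2 Recovery for general signals

Besides the lower bound $a$, the proof uses only the size of the part of the response that pretraining leaves unexplained. We therefore prove the result in the following form, which parallels the general conditions in Appendix C of DBF.

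**Theorem 2 (General form).** *Suppose that $|\beta_i^\star|\ge a>0$ on $S^\star$ and that $M\ge2^{m+f_0}$. Put $v^2=\|\beta^\star_{R_0}\|^2+\sigma^2$ and $\ell=\log(6dM/\delta)$. If*
$$
n\ge512\Bigl(s+f_0+\bigl(1+v^2/a^2\bigr)\ell\Bigr), \tag{4}
$$
*then with probability at least $1-\delta$ the conclusions of Theorem 1 hold and $\tau_{\rm oracle}\le4/a$.*

*Proof sketch.* Consider the ordinary least-squares fits whose supports lie between $G_0$ and $U$. In all of them, fitted true coordinates have the right sign, missing ones have dual speed at least $a/2$, and new null ones have speed at most $a/8$ and fail the test (Lemma 1). Every saddle up to the stopping time is such a fit (Lemma 2). A true coordinate must cover a dual distance of at most $2$, which takes time at most $4/a$. In that time a new null coordinate covers at most $1/2$. Appendices A and B give the complete proofs.

### 3.3 Comparison with the original proof

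Appendices B–D of DBF use ten lemmas and three propositions. The table shows what replaces each part.

| Task | Original proof | This proof |
|---|---|---|
| Keep learned coordinates | Conditional law of the fit, Schur complement, chi-square Laplace transform | Identity (6), $i\in J$ |
| Detect missing coordinates | Chi-square and residual-norm tails on each signed face | Identity (6), $i\in S^\star\setminus J$ |
| Calibrate the test | A second uniform analysis over faces | Identity (6), $i\in Z$ |
| Remove wrong signs | A separate optimality argument and probability bound | No separate step |
| Order the arrivals | Normalized progress and induction over effective arrivals | One deadline, $4/a$ |
| Bound the error | Block normal equations | One projection inequality |

## 4 Conclusion

Early-stopped recovery follows from one estimate on ordinary least-squares fits. The inherited false positives may enter, leave and change sign along the path, but the proof never has to follow them.

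**Limitations and extensions.** As in DBF, the result concerns the limiting path and an independent Gaussian design. DBF conjecture that the terms $m^2+mf_0$ are unnecessary under ideal stopping, and we do not settle that question. For the null-gradient rule with their threshold, the term $m^2$ is necessary (Remark 1).

# Appendix

## A The Least-Squares Estimate

The only external results we use are three standard Gaussian bounds, valid for $x\ge0$.

- A standard Gaussian variable exceeds $x$ in absolute value with probability at most $2e^{-x^2/2}$.
- A standard Gaussian vector in $\mathbb R^p$ has norm greater than $\sqrt p+x$ with probability at most $e^{-x^2/2}$.
- For $p\le n$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$, except with probability at most $2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35).

Call a set $J$ *admissible* if $G_0\subseteq J\subseteq U$. There are $2^{m+f_0}$ such sets. Let $P_J$ be the orthogonal projector onto the span of the columns indexed by $J$. Let $b^J\in\mathbb R^d$ be the ordinary least-squares fit on these columns, extended by zero, and put
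$$
r^J=y-Xb^J=(I-P_J)y,\qquad g^J=X^\top r^J .
$$
Thus $g^J_i=0$ for $i\in J$, and $b^J_i=0$ for $i\notin J$.

**Lemma 1 (Admissible fits).** *Under the hypotheses of Theorem 2, with probability at least $1-\delta$, the matrix $X_U$ is injective and every admissible $J$ satisfies:*

*(a) $\rho_ib_i^J>0$ for $i\in S^\star\cap J$, and $\rho_ig_i^J\ge a/2$ for $i\in S^\star\setminus J$;*

*(b) $\theta(d)\|r^J\|\le a/8$, and $|g_j^J|\le\theta(|Z|)\|r^J\|$ for $j\in Z$;*

*(c) if $S^\star\subseteq J$, then $\|b^J-\beta^\star\|\le4\sigma\sqrt{(s+f_0+\log(2/\delta))/n}$.*

*Proof.* **The event.** For admissible $J$ and $i\in S^\star\cup Z$, set
$$
Q=I-P_{J\setminus\{i\}},\qquad w=Q\,(y-\beta_i^\star X_i).
$$
The vector $w$ depends only on $\varepsilon$ and the columns other than $X_i$. Given these, $X_i^\top w\sim\mathcal N(0,\|w\|^2/n)$, so $|X_i^\top w|>\theta(N)\|w\|$ has probability at most $\delta/(3NM)$. By a union bound, outside an event of probability at most $2\delta/3$, all pairs $(J,i)$ satisfy
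$$
|X_i^\top w|\le
\begin{cases}\theta(d)\,\|w\|,& i\in S^\star,\\ \theta(|Z|)\,\|w\|,& i\in Z.\end{cases} \tag{5}
$$

Let $u=s+f_0$ and $x^2=2\log(9/\delta)\le3\ell$. By (4), $(\sqrt{u+1}+x)^2\le2(u+4\ell)\le n/64$. Hence, outside a further event of probability at most $3e^{-x^2/2}=\delta/3$, the singular values of $[X_U,\ \varepsilon/\sqrt n]$ lie in $[7/8,9/8]$ and $\|P_U\varepsilon\|\le\sqrt u+x$. For the last bound we condition on $X$. We now assume all these bounds.

**Parts (a) and (b).** The projector $Q$ annihilates the columns in $G_0\setminus\{i\}$. Therefore $w$ is a projection of $\sum_{l\in R_0\setminus\{i\}}\beta_l^\star X_l+\sigma\varepsilon/\sqrt n$, and $\|w\|\le\frac98v$. In the same way, $\|r^J\|\le\frac98v$. Since (4) gives $\theta(d)\,v\le a/16$, both $\theta(d)\|w\|$ and $\theta(d)\|r^J\|$ are at most $a/8$.

Applying $Q$ to $y=Xb^J+r^J$ gives $Qy=b_i^JQX_i+r^J$. By definition of $w$, also $Qy=\beta_i^\star QX_i+w$. Taking inner products with $X_i$ yields
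$$
\boxed{\ \|QX_i\|^2\,b_i^J+g_i^J=\|QX_i\|^2\,\beta_i^\star+X_i^\top w\ } \tag{6}
$$

For $i\in Z$ we have $w=r^J$, and (6) reads $g_i^J=X_i^\top w$. So (5) completes (b).

For $i\in S^\star$, the vector $QX_i$ is a combination of the columns of $X_U$ with coefficient $1$ on $X_i$, so $\|QX_i\|\ge7/8$. Then (5) and (6) give
$$
\rho_i\bigl(\|QX_i\|^2\,b_i^J+g_i^J\bigr)\ge\frac{49}{64}\,a-\frac a8>\frac a2 .
$$
The term $g_i^J$ vanishes if $i\in J$, and $b_i^J$ vanishes otherwise. This proves (a).

**Part (c).** If $S^\star\subseteq J$, then $X(b^J-\beta^\star)=\sigma P_J\varepsilon/\sqrt n$. Since $\|P_J\varepsilon\|\le\|P_U\varepsilon\|$ and $x^2\le8\log(2/\delta)$, the Cauchy–Schwarz inequality gives
$$
\|b^J-\beta^\star\|\le\frac87\,\frac{\sigma}{\sqrt n}\,(\sqrt u+x)\le\frac{24}7\,\sigma\sqrt{\frac{u+\log(2/\delta)}n}. \qquad\square
$$

## B Proof of Recovery

Sections B.1 and B.2 are deterministic and take place on the event of Lemma 1.

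### B.1 Saddles are admissible fits

**Lemma 2 (Identification of a saddle).** *Let $q\in[-1,1]^d$ satisfy*
$$
q_i=\rho_i\ \text{ on }G_0,\qquad |q_j|<1\ \text{ on }Z. \tag{7}
$$
*Then $\mathcal L$ has a unique minimizer on $\mathcal F(q)$. Its support $J$ is admissible, the minimizer equals $b^J$, and $J\cap S^\star=\{i\in S^\star:q_i=\rho_i\}$.*

*Proof.* Let $A=\{i\in S^\star:q_i=\rho_i\}$, and enlarge $\mathcal F(q)$ by dropping the sign constraints on $A$. The resulting closed convex cone consists of vectors supported in $U$. Since $X_U$ is injective, $\mathcal L$ has a unique minimizer $b$ on this cone.

The set $J=A\cup\operatorname{supp}(b)$ is admissible. Each coordinate of $b$ in $J$ can be moved slightly in both directions within the cone, so the gradient vanishes on $J$ and $b=b^J$.

By Lemma 1(a), $\rho_ib_i>0$ on $J\cap S^\star\supseteq A$. Thus $J=\operatorname{supp}(b)$ and the dropped constraints hold, so $b$ is also the unique minimizer on $\mathcal F(q)$. Finally, $b\in\mathcal F(q)$ and $\rho_ib_i>0$ force $q_i=\rho_i$. Hence $J\cap S^\star=A$. $\square$

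### B.2 Proof of Theorem 2

**The path has finitely many steps.** The dual coordinates in $J_k$ do not move at step $k$, so $\beta^{(k)}\in\mathcal F(q^{(k+1)})$. If $j$ is proposed, a small move from $\beta^{(k)}$ in the direction $\operatorname{sign}(g_j^{(k)})e_j$ stays in this cone and lowers the loss. The loss therefore decreases strictly at each step. Each $\beta^{(k)}$ is a least-squares fit on its own support, so no support occurs twice. Hence $K<\infty$.

**The rule rejects exactly the proposals in $Z$.** We show by induction that $q^{(k)}$ satisfies (7) for all $k\le K$. This is clear for $k=0$.

Suppose it holds at step $k$. By Lemma 2, $J_k$ is admissible and $\beta^{(k)}=b^{J_k}$. In particular, $|Z|\le N_k\le d$. There are three kinds of proposal.

- A proposal in $Z$ is rejected, by Lemma 1(b).
- A proposal $i\in S^\star$ has $g_i^{(k)}\ne0$, so $i\notin J_k$. It is accepted, because Lemma 1 gives $|g_i^{(k)}|\ge a/2>\theta(d)\|r^{(k)}\|$.
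- A proposal in $F_0\subseteq S_{\rm init}$ is accepted by definition.

If $k<K$, it follows that no coordinate of $Z$ reaches the boundary at step $k$. The dual coordinates in $J_k\supseteq G_0$ do not move. So $q^{(k+1)}$ satisfies (7), which completes the induction. The last assertion of Lemma 2 also gives $J_k\cap S^\star\subseteq J_{k+1}$.

**The rule does not stop before recovery.** Suppose that $k\le K$ and that some $i\in S^\star$ is missing from $J_k$. Then $i$ is missing from all of $J_0,\dots,J_k$, so $\rho_ig_i^{(l)}\ge a/2$ for every $l\le k$. In particular, $g^{(k)}\neq0$, and (1) defines $\tau_{k+1}$ and $q^{(k+1)}$. Summing (1) over the steps gives
$$
2\ge\rho_i\bigl(q_i^{(k+1)}-q_i^{(0)}\bigr)\ge\frac a2\,\tau_{k+1},
\qquad\text{so}\qquad \tau_{k+1}\le\frac4a . \tag{8}
$$
Each dual coordinate $j\in Z$ starts at $0$ and has speed at most $a/8$ by Lemma 1(b). Thus $|q_j^{(k+1)}|\le1/2$, and no coordinate of $Z$ is proposed at step $k$. Nothing is rejected at that step, so $k<K$.

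Consequently $S^\star\subseteq J_K$, and $\tau_{\rm oracle}\le\tau_{\rm stop}<\infty$. At both times the saddle is an admissible fit whose support contains $S^\star$, so Lemma 1(c) gives (3). Finally, either $\tau_{\rm oracle}=0$, or (8) applied to the preceding step gives $\tau_{\rm oracle}\le4/a$. $\square$

### B.3 Proof of Theorem 1

Take $C_L=9\cdot512\,L^2$, and put $B=m+f_0$ for the first calibration. Both calibrations then satisfy $2^{m+f_0}\le M\le3^B$.

If $m\ge1$, Assumption 1 gives $1+v^2/a^2\le3L^2m$, and we have $\ell\le3B+\log(d/\delta)$. The assumed sample size therefore implies (4), and Theorem 2 applies.

If $m=0$, Assumption 1 forces $\sigma=0$, so $\beta^\star$ is a point of $\mathcal F(q^{(0)})$ with zero loss. It is almost surely the only one, because $n\ge s+f_0$ makes $X_U$ injective. Hence $\beta^{(0)}=\beta^\star$, $g^{(0)}=0$, and both stopping times equal $0$. $\square$

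### B.4 The quadratic term

The following observation is not used in the proofs above.

**Remark 1 (The threshold requires $n\gtrsim m^2$).** Take $\beta^0=0$, $\sigma=0$ and $|\beta_i^\star|=a$ on $S^\star$, so that $m=s$ and $M=2^s$. Suppose that
$$
1024\,s\log(6d/\delta)\le n\le s^2/4 .
$$
We apply the Gaussian bounds as in Lemma 1, now with a union bound over $j\in[d]$ only. With probability at least $1-\delta$, the singular values of $X_{S^\star}$ lie in $[7/8,9/8]$ and every $j$ satisfies
$$
|X_j^\top(y-\beta_j^\star X_j)|\le\sqrt{\frac{2\log(6d/\delta)}n}\cdot\frac98\,a\sqrt s\le\frac a8 .
$$
Then $|g_j^{(0)}|=|X_j^\top y|\le\frac{81}{64}a+\frac a8<2a$ for all $j$. The first threshold is
$$
\theta(d)\|y\|\ge\sqrt{\frac{2s\log2}{n}}\cdot\frac78\,a\sqrt s\ge\frac{as}{\sqrt n}\ge2a .
$$
The rule therefore rejects its first proposal and returns the zero vector.
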